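# HOW MANY KNOTS CAN AN INTERPOLATING DENSITY ESTIMATE HAVE?

Claude

*Autonomous unpublished manuscript*

Wahba's histospline estimate of a density $f$ on $[0,1]$ is the derivative of a cubic spline which interpolates the sample distribution function $F_n$ at equi-spaced knots. We ask how many interpolation points an accurate estimate can have when the points are chosen after seeing the data. If the integral of an estimate interpolates $F_n$ at $N$ of the $n$ order statistics, and $N/n^{2/5}\to\infty$, then with probability tending to one its squared error is at least

$$c\,(N/n)^{5/3}.$$

This holds in Hellinger distance for every $f$, and in $L_2$ for $f$ bounded away from zero. Over the Sobolev classes $W_p^{(m)}(M)$ with $m=1,2,3$ and $s=m-1/p>0$, the largest expected number of interpolated order statistics that can be guaranteed while keeping the optimal mean square rate at every point has exact order $n^{(4s+5)/(10s+5)}$. It is attained by a cubic spline. For unrestricted interpolation points the order is $n^{(s+1)/(2s+1)}$. The corresponding exact orders are found for $q$th power loss, $1<q<\infty$.

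*Key words and phrases.* Histospline, interpolation, order statistics, lower bounds, local time on curves.

## 1. Introduction

Let $F_n$ be the sample cdf of $n$ independent observations from a density $f$ on $[0,1]$, and let $X_{(1)}<\dots<X_{(n)}$ be the order statistics. The histospline of Boneva, Kendall and Stefanov [9] is the derivative of a spline which agrees with $F_n$ at the points $jh$, $j=0,\dots,l+1$, where $(l+1)h=1$.

Wahba [12] studied a cubic version $\hat f_n$ over the class $W_p^{(m)}(M)$ of functions with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le M$. Put $s=m-1/p$. For $m=1,2,3$, certain $p$, and $h$ of order $n^{-1/(2s+1)}$, she proved

$$E(\hat f_n(x)-f(x))^2=O(n^{-2s/(2s+1)}),\tag{1.1}$$

uniformly in $x$ and in the densities of the class. The exponent in (1.1) is best possible. The other feature of the method, exact agreement with the data, is imposed at only about $n^{1/(2s+1)}$ points. Our purpose is to find how far this number can be raised, by any method, without losing (1.1).

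With equi-spaced knots its order cannot be raised. If $f$ is uniform and the integral of an estimate agrees with $F_n$ at all the points $jh$, Schwarz's inequality in each bin shows that the mean integrated square error is at least $l/n$. This argument fails for knots chosen from the data, since one may then search for points where interpolation happens to be cheap.

For an integrable function $\varphi$ define

$$N(\varphi)=\#\Big\{i\ge1:\ \int_0^x\varphi=F_n(x)=\frac in\ \text{ for some }x\Big\},\qquad 
N^*(\varphi)=\#\Big\{i:\ \int_0^{X_{(i)}}\varphi=\frac in\Big\}.$$

Thus $N$ counts interpolation points lying on distinct steps of $F_n$, and $N^*$ counts those which are order statistics. We show that if $f$ is bounded away from zero, then, simultaneously for all $\varphi$,

$$\|\varphi-f\|_2\ \ge\ c\max\Big\{\frac{N(\varphi)}n,\ \Big(\frac{N^*(\varphi)}n\Big)^{5/6}\Big\}-O_P(n^{-1/2}).\tag{1.2}$$

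No smoothness is assumed of $\varphi$ or $f$. For Hellinger distance the same bound holds with no condition on $f$. Both exponents in (1.2) are exact, and no logarithmic factor intervenes.

For $m\le3$ and $s>0$, the largest expected number of interpolation points that can be guaranteed over the class, subject to (1.1), has the following order.

| Interpolation points | General $s$ | $s=2$ |
|---|---|---|
| equi-spaced | $n^{1/(2s+1)}$ | $n^{1/5}$ |
| order statistics | $n^{(4s+5)/(10s+5)}$ | $n^{13/25}$ |
| unrestricted | $n^{(s+1)/(2s+1)}$ | $n^{3/5}$ |

The second line is attained by adding selected order statistics to Wahba's knots and forming the cubic spline of interpolation again. The third is attained by her estimate itself, through its accidental crossings of $F_n$. Like hers, our estimate need not be nonnegative.

Histosplines with regularly spaced order statistics as knots were studied in [13]. In regression, Belkin, Rakhlin and Tsybakov [7] showed that an estimate can interpolate all the data and still have the optimal rate. By (1.2), the analogue for the sample cdf is false. We know of no earlier lower bound that covers arbitrary selection of the knots.

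The closest earlier work is in probability. Bass and Khoshnevisan [6] studied the maximal local time of the empirical process over horizontal lines. Bass and Burdzy considered Brownian local time on curves in a Hölder ball of order $\alpha$. The corrected version of [4] shows that its supremum is finite for $\alpha>5/6$ and infinite for $\alpha<1/2$, and the preprint [5] gives finiteness for $\alpha>1/2$. An $L_q$ bound on $\varphi-f$ supplies only the Hölder exponent $1-1/q$, which is outside that range for $q\le2$. Angel, Balka and Peres [1] bound the size of a set on which a random walk has small variation, with a loss of a factor $n^{o(1)}$. These results bear on $N$, and do not detect the smaller order of $N^*$.

We take from [1] and [4] the idea of comparing local times across scales. Union bounds weighted by code length are familiar from [3]. For independent points in the plane, related counting problems are treated in [2] and [8].

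## 2. Explicit description of the estimates, and outline of the proof

Fix $1<q<\infty$ and put

$$\rho=1-\frac1q,\qquad \gamma=\frac{4q-2}{3q-1}.$$

Then $1<\gamma<q$, and $\gamma=6/5$ when $q=2$. With an accuracy $0<\varepsilon\le1$ we always associate $\delta=\varepsilon^{\gamma-1}$. Thus

$$\delta^{3q-1}=\varepsilon^{q-1},\qquad \delta^{2+\rho}=\varepsilon^\rho,\qquad \varepsilon\le\varepsilon^\rho\le\delta\le1.\tag{2.1}$$

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $q$ and on the fixed parameters of the statement being proved.

Let $1/h\ge3$ be an integer. Wahba's $\hat F_n$ is the $C^2$ cubic spline interpolating $F_n$ at the points $jh$. Its slope at $0$ is that of the polynomial of degree $m$ interpolating $F_n$ at $0,h,\dots,mh$, and similarly at $1$. Her estimate is $\hat f_n=\hat F_n'$.

To refine it, put

$$k=nh,\qquad \varepsilon=k^{-1/2},\qquad \tau=\frac1{n\delta^2}=\frac{\varepsilon^2}{\delta^2}\,h,$$

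and suppose $k$ so large that $\tau\le h/3$. Fix $\beta$ with $1/(2q)<\beta<1/2$. The new knots are chosen in three steps.

1. Call an observation $X$ a *candidate* if it lies in the middle third of a bin containing at least $k/4$ observations, and $|F_n(X)-\hat F_n(X)|\le\delta/n$.

2. Let $z_1$ be the smallest candidate, and $z_{i+1}$ the smallest candidate not less than $z_i+\tau$. This gives $z_1<\dots<z_Z$, possibly with $Z=0$. Put $z_0=0$, $z_{Z+1}=1$, and, for $0\le i,j\le Z$,

$$\ell_i=\frac{\min(z_{i+1}-z_i,\,h)}{\tau}\ge1,\qquad W_j=\max_{0\le i\le Z}\Big(\ell_i^\beta-\frac{|i-j|}{10}\Big).\tag{2.2}$$

3. Put $j_0=0$ and $j_{r+1}=j_r+\lceil W_{j_r}\rceil$ as long as $j_r\le Z$. *Retain* the points $z_{j_r}$ with $1\le j_r\le Z$.

Let $F_n^*$ be the $C^2$ cubic spline whose knots are the points $jh$ and the retained points, which interpolates $F_n$ at all these knots, and which has the same end slopes as $\hat F_n$. Our estimate is $f_n^*=(F_n^*)'$.

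The following heuristic explains the exponent. A curve of accuracy $\varepsilon$ meets about $n\varepsilon$ steps of $F_n$, and passes within $\delta/n$ of about $n\varepsilon\delta$ of the corners $(X_{(i)},i/n)$. These near misses come in clusters, with typical spacing $\tau$. Turning them into exact hits takes slopes of size $\delta/(n\tau)=\delta^3$ on a set of length $n\varepsilon\delta\tau=\varepsilon/\delta$. The cost $\delta^{3q}\varepsilon/\delta$ equals $\varepsilon^q$ under (2.1). Step 3 keeps the spline from carrying these steep slopes into the long gaps between clusters.

The lower bound is proved in Section 3.1. We pass to a Poisson process and approximate an arbitrary set of interpolation points, at each scale, by a step function with a short description. A sparse set has short descriptions. Short descriptions in turn force the set to be sparse, and the two estimates together close without logarithmic loss. Section 3.2 treats $f_n^*$, and Section 3.3 combines the results.

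## 3. Proof of the main theorem

### 3.1. The lower bound

Let $\Pi$ be a right-continuous Poisson process of unit rate, and let $Y(t)=\Pi(t)-t$. Fix $T$ and $\varepsilon$ with $T^{-1/2}\le\varepsilon\le1$.

A *chain* is a sequence $0=t_0<t_1<\dots<t_N\le T$ along which $\Pi$ is strictly increasing. Write $d_i=t_i-t_{i-1}$ and $\Delta_i=Y(t_i)-Y(t_{i-1})$. The chain is *flat* if

$$\sum_{i\in I}|\Delta_i|\le\varepsilon T\Big(\varepsilon+\frac1T\sum_{i\in I}d_i\Big)^{\rho}\qquad\text{for all }I\subset\{1,\dots,N\}.\tag{3.1}$$

It is *spaced* if every $d_i\ge\frac12$. For a right-continuous step function $g$, let $O_g(a)$ be the Lebesgue measure of $\{t\in[0,T]:|Y(t)-g(t)|\le a\}$.

**LEMMA 1.** *Let $g$ be nonrandom with at most $\nu$ jumps, let $x>0$, and put $R=\nu+1+x$. For fixed values of the parameters, each of the following holds with probability at least $1-3e^{-x}$.*

*(a) For $u>0$, $v>u+2$ and $0<\theta\le1$,*

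$$\frac{O_g(u)}{u+1}\le(1+\theta)\frac{O_g(v)}{v-1}+\frac{4vR}\theta .$$

*(b) For $a\ge1$, the set $\{t\le T:|Y(t)-g(t)|\le a\}$ is covered by at most $2a^{-2}O_g(3a)+2R$ intervals of length $a^2$.*

*(c) At most $C(\delta^2O_g(6/\delta)+R)$ jump times $t\le T$ of $\Pi$ satisfy $|Y(t)-g(t)|\le\delta$.*

PROOF. See Appendix.

We shall apply Lemma 1 to countable families of step functions. An *$(a,b)$-code* is a finite sequence of triples $(k_r,l_r,\sigma_r)$, $r=1,\dots,\nu$. Here $k_r\ge0$ and $l_r$ are integers, and $\sigma_r$ is a binary string of length $|\sigma_r|\ge0$, read as a fraction in $[0,1)$. The function and the *cost* of the code are

$$g(t)=b\sum_r l_r\,1\{t\ge a^2(k_1+\dots+k_r+\sigma_r)\},$$

$$w=\sum_r\big(3+2\log(1+k_r)+2\log(1+|l_r|)+2|\sigma_r|\big).$$

The sum of $e^{-w}$ over codes with one triple is $e^{-3}\frac{\pi^2}6(\frac{\pi^2}3-1)(1-2e^{-2})^{-1}<\frac12$. Hence

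$$\sum_{\text{all codes}}e^{-w}\le2.\tag{3.2}$$

For a spaced chain, let $G(t)=Y(t_i)$ on $[t_i,t_{i+1})$, with $t_{N+1}=\infty$, and put

$$D(a)=\sum_i\min(d_i,a^2),\qquad B=\max\Big\{1,\ \sup_{a>0}\frac{D(a)}{\varepsilon Ta}\Big\}.$$

We have $D(a)\le T$, and $D(a)/a\le2D(8)$ for $a\le8$. In particular $B$ is finite.

**LEMMA 2.** *Let $1\le a\le A$ and $b\ge A(\varepsilon A)^\rho$. For every spaced flat chain there is an $(a,b)$-code such that $|g(t_i)-Y(t_i)|\le b$ for all $i$, $|g-G|\le b$ outside a set of measure at most $a^2\nu$, and*

$$\nu\le w\le CB\,\frac{\varepsilon T}A\Big(1+\log\frac Aa\Big).$$

PROOF. See Appendix.

**PROPOSITION 1.** *With probability at least $1-Ce^{-\varepsilon^2T}$, every flat chain has $N\le C\varepsilon T$, and every flat chain in which $t_1,\dots,t_N$ are jump times of $\Pi$ has $N\le C\varepsilon\delta T$.*

PROOF. *Reduction to spaced chains.* If $d_i<\frac12$ then $\Delta_i>\frac12$. By (3.1) there are at most $4\varepsilon T$ such gaps, so their total length is at most $2\varepsilon T$. A second use of (3.1) bounds their number by $2\varepsilon T(3\varepsilon)^\rho\le6\varepsilon\delta T$. Delete their right endpoints. The remaining chain is spaced, and it is flat by the triangle inequality. It therefore suffices to treat spaced chains.

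*The good event.* Put $\kappa=\rho/3$ and, for integer $j$,

$$a_j=2^{-j}/\varepsilon,\qquad \theta_j=2^{-j\kappa/2},\qquad b_j=\theta_j^2a_j,\qquad A_j=\theta_j^{-2}a_j .$$

Call $j$ *admissible* if $\theta_j\le\frac12$ and $a_j\ge8$. For such $j$ we have $b_j\ge A_j(\varepsilon A_j)^\rho$, because $\rho(1-\kappa)\ge2\kappa$. Let $\Omega$ be the event on which both of the following hold.

- For every admissible $j$ and every $(a_j,b_j)$-code, the conclusions of Lemma 1(a) and (b) hold with $u=a_j+b_j$, $v=2a_j-b_j$, $\theta=\theta_j$, $a=a_j$ and $x=w+\varepsilon T/A_j$.
- For every $(1/\delta,\delta)$-code, the conclusion of Lemma 1(c) holds with $x=w+\varepsilon\delta T$.

Since $\varepsilon T/A_j=2^{j(1-\kappa)}\varepsilon^2T$ and $\varepsilon\delta T\ge\varepsilon^2T\ge1$, (3.2) gives $P(\Omega^c)\le Ce^{-\varepsilon^2T}$. From now on we work on $\Omega$ and fix a spaced flat chain.

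*The bound on $B$.* For admissible $j$, apply Lemma 2 with $(a_j,b_j,A_j)$. For the resulting code,

$$a_jR\le CB(1+j)\theta_j^2\,\varepsilon T,\tag{3.3}$$

and

$$O_G(a_j)\le O_g(a_j+b_j)+a_j^2\nu,\qquad O_g(2a_j-b_j)\le O_G(2a_j)+a_j^2\nu .$$

With $L_j=O_G(a_j)/a_j$, Lemma 1(a) therefore gives

$$L_j\le(1+C\theta_j+C/a_j)L_{j-1}+CB(1+j)\theta_j\,\varepsilon T.\tag{3.4}$$

Take $j_*$ with $\theta_{j_*}\le\frac12$, and put $\eta=\sum_{j>j_*}(1+j)\theta_j$. For $j\le j_*$, both $L_j$ and $D(a_j)/a_j$ are at most $T/a_j\le2^{j_*}\varepsilon T$. The product of the factors $1+C\theta_j+C/a_j$ over admissible $j$ is bounded. Iterating (3.4) yields

$$L_j\le C(2^{j_*}+B\eta)\,\varepsilon T\qquad\text{whenever }a_j\ge8,\tag{3.5}$$

with $C$ independent of $j_*$.

Let $j>j_*$ be admissible. All the $t_i$ belong to the set covered in Lemma 1(b). Also $D(a_j)$ is at most the measure of $\bigcup_i[t_i,t_i+a_j^2)$, which is at most $2a_j^2$ times the number of covering intervals. Hence

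$$D(a_j)\le4O_g(3a_j)+4a_j^2R\le4O_G(4a_j)+8a_j^2R .$$

By (3.3) and (3.5), $D(a_j)/a_j$ also obeys a bound of the form (3.5). Since $D$ is increasing and $D(a)/a\le2D(8)$ for $a\le8$, we obtain

$$B\le C(2^{j_*}+B\eta).$$

Choose $j_*$, depending only on $q$, so that $C\eta\le\frac12$. As $B$ is finite, it follows that $B\le C$. Consequently $N\le2D(1)\le C\varepsilon T$, and (3.5) gives

$$O_G(a)\le C\varepsilon Ta\qquad(a\ge1).\tag{3.6}$$

*Chains of jump times.* By (2.1), Lemma 2 applies with $a=A=1/\delta$ and $b=\delta$. For this code $R\le C\varepsilon\delta T$, and each of $t_1,\dots,t_N$ is counted in Lemma 1(c). Using (3.6),

$$N\le C\big(\delta^2O_g(6/\delta)+R\big)\le C\big(\delta^2O_G(7/\delta)+\nu+R\big)\le C\varepsilon\delta T.\qquad\blacksquare$$

**THEOREM 1.** *Let $f$ be a density on $[0,1]$, and consider either of the following cases.*

*(i) $1<q<\infty$, $f\ge\lambda>0$, and $\mathcal E(\varphi)=\|\varphi-f\|_q$ for integrable $\varphi$.*

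*(ii) $q=2$, $f$ is arbitrary, and $\mathcal E(\varphi)=\|\sqrt\varphi-\sqrt f\|_2$ for integrable $\varphi\ge0$.*

*There is a random variable $\Xi_n\ge0$ with $P(\Xi_n>y)\le Ce^{-cy^2}$ for $y>0$ such that, almost surely, for all such $\varphi$,*

$$\mathcal E(\varphi)\ \ge\ c\max\Big\{\frac{N(\varphi)}n,\ \Big(\frac{N^*(\varphi)}n\Big)^{1/\gamma}\Big\}-\frac{\Xi_n}{\sqrt n}.\tag{3.7}$$

*The constants depend only on $q,\lambda$ in case (i), and are absolute in case (ii).*

PROOF. We first show that for each $\varepsilon\ge n^{-1/2}$, with probability at least $1-Ce^{-cn\varepsilon^2}$,

$$N(\varphi)\le Cn\varepsilon\quad\text{and}\quad N^*(\varphi)\le Cn\varepsilon^\gamma\qquad\text{for all }\varphi\text{ with }\mathcal E(\varphi)\le\varepsilon.\tag{3.8}$$

Since $N^*\le N\le n$, we may assume that $\varepsilon$ is less than a small constant.

Let $F$ be the true cdf, and write $F(S)=\int_Sf$ for a measurable set $S$. If $\mathcal E(\varphi)\le\varepsilon$, then

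$$\int_S|\varphi-f|\le C\varepsilon(\varepsilon+F(S))^\rho.\tag{3.9}$$

In case (i) this is Hölder's inequality. In case (ii) it follows from Schwarz's inequality and

$$|\varphi-f|\le(\sqrt\varphi-\sqrt f)^2+2\sqrt f\,|\sqrt\varphi-\sqrt f|.$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the jump times of $\Pi$, put $\Gamma=\Gamma_{n+1}$, and realize the order statistics as $X_{(i)}=F^{-1}(\Gamma_i/\Gamma)$. Then $nF_n(x)=\Pi(\Gamma F(x))$ whenever $F_n(x)<1$. Outside an event of probability $Ce^{-cn\varepsilon^2}$ we have $|\Gamma-n|\le n\varepsilon$. Take $T=2n$.

Suppose that $\int_0^x\varphi=F_n(x)$ at points $x_1<x_2<\cdots$ where $F_n$ takes distinct positive values. Discard the last point, put $x_0=0$, and set $t_i=\Gamma F(x_i)$. This is a chain, and

$$\Delta_i=\int_{x_{i-1}}^{x_i}(n\varphi-\Gamma f).$$

For $S=\bigcup_{i\in I}(x_{i-1},x_i]$ we have

$$\sum_{i\in I}|\Delta_i|\le n\int_S|\varphi-f|+n\varepsilon F(S),\qquad F(S)=\frac1\Gamma\sum_{i\in I}d_i\le\frac4T\sum_{i\in I}d_i .$$

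By (3.9) the chain is flat, with $C\varepsilon$ in place of $\varepsilon$. If the $x_i$ are order statistics, the $t_i$ are jump times. Proposition 1 now gives (3.8), the discarded point being absorbed in the constant.

Let $j'$ be the least nonnegative integer such that (3.8) holds for all $\varepsilon=2^jn^{-1/2}$ with $j\ge j'$, and put $\Xi_n=2^{j'}$. Summing the exceptional probabilities gives the tail bound. For any $\varphi$ with finite error, one of these values of $\varepsilon$ lies between $\mathcal E(\varphi)$ and $2\mathcal E(\varphi)+\Xi_nn^{-1/2}$. This proves (3.7). $\blacksquare$

### 3.2. Bounds for the refined spline

Let $m\in\{1,2,3\}$, $1\le p\le\infty$ and $s=m-1/p>0$. Let $\mathcal F$ be the set of densities on $[0,1]$ in $W_p^{(m)}(M)$.

Each $f\in\mathcal F$ is a polynomial of degree less than $m$ plus a Taylor remainder bounded by $M$, so $\int f=1$ bounds the coefficients of the polynomial. It follows that $\mathcal F$ is bounded, say by $\Lambda\ge1$, and equicontinuous.

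Fix $C_0>0$ and assume

$$k=nh\ge k_0,\qquad h\le C_0n^{-1/(2s+1)},\tag{3.10}$$

where $k_0=k_0(q,m,p,M,C_0)$ is sufficiently large. Then $h^s\le C\varepsilon$, and $h$, $\varepsilon$ and $\tau/h$ are as small as we please. All bounds below are uniform over $f\in\mathcal F$.

The first two lemmas are forms of standard estimates; compare [11] and [12].

**LEMMA 3.** *Let $S$ be a $C^2$ cubic spline with knots $y_0<\dots<y_L$. Let $s_r$ be its divided difference on $[y_{r-1},y_r]$, and put $s_0=S'(y_0)$, $s_{L+1}=S'(y_L)$. For $x\in[y_{i-1},y_i]$,*

$$|S'(x)|\le C\max_{0\le r\le L+1}(2/3)^{|r-i|}|s_r|,$$

*where $C$ is absolute.*

**LEMMA 4.** *For every bin $J$, $E\sup_J|\hat f_n-f|^q\le C\varepsilon^q$.*

**LEMMA 5.** *For $x\in[0,1]$ and $u\ge\tau$, the probability that $[x-u,x+u]$ contains a candidate is at most $C\sqrt{u/h}$.*

**LEMMA 6.** *$EZ\ge cn\varepsilon\delta$ and $EN(\hat f_n)\ge cn\varepsilon$.*

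PROOFS. See Appendix.

**THEOREM 2.** *Under (3.10), for every $f\in\mathcal F$ and $x\in[0,1]$,*

$$E|f_n^*(x)-f(x)|^q\le C(nh)^{-q/2},\qquad EN^*(f_n^*)\ge c\,n\,(nh)^{-\gamma/2}.$$

PROOF. Put $\ell(x)=\ell_i$ on $[z_i,z_{i+1})$, and $\ell(1)=\ell_Z$. If $\ell(x)<v\le h/\tau$, there is a candidate within $v\tau$ of $x$. Lemma 5 gives $P(\ell(x)<v)\le C\sqrt v\,\varepsilon/\delta$ for $1\le v\le h/\tau$, and for larger $v$ this bound is trivial. Summing over dyadic $v$,

$$E\,\ell(x)^{-\alpha}\le C_\alpha\,\varepsilon/\delta\qquad(\alpha>\tfrac12).\tag{3.11}$$

By (2.2), $\ell_j^\beta\le W_j\le h/\tau$ and $|W_i-W_j|\le|i-j|/10$. Hence

$$\tfrac45W_{j_r}\le W_j\le\tfrac65W_{j_r}\qquad\text{for }j_r\le j\le\min(j_{r+1},Z).\tag{3.12}$$

*The risk.* Each interval between consecutive knots of $F_n^*$ lies in one of the intervals $[z_{j_r},z_{\min(j_{r+1},Z+1)}]$. Give it the weight $W=W_{j_r}$. By (3.12), adjacent weights differ by a factor of at most $5/4$.

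If both ends of a knot interval are retained points, its length is at least $\tau W$. Otherwise one end is a point $jh$, and its length is at least $h/3\ge\tau W/3$.

The function $S=F_n^*-\hat F_n$ is a cubic spline on the refined knots. Its end slopes vanish, and $|S|\le\delta/n$ at every knot. Its divided difference on an interval of weight $W$ is therefore at most $6\delta^3/W$ in absolute value. Since $\frac23\cdot\frac54<1$, Lemma 3 and (3.12) give

$$|S'(x)|\le C\delta^3\ell(x)^{-\beta}.$$

As $\beta q>\frac12$, (3.11) and (2.1) yield

$$E|S'(x)|^q\le C\delta^{3q-1}\varepsilon=C\varepsilon^q.$$

Together with Lemma 4, this proves the first assertion.

*The number of knots.* Fix $\beta'$ with $\beta<\beta'<\frac12$. Since $z_{i+1}-z_i\ge\tau\ell_i$, (3.11) gives

$$E\sum_i\ell_i^{\beta'}\le\frac1\tau\int_0^1E\,\ell(x)^{\beta'-1}dx\le Cn\varepsilon\delta .$$

For $y\ge1$, (2.2) shows that

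$$\#\{j:W_j>y\}\le21\sum_{i:\,\ell_i^\beta>y}\ell_i^\beta\le21\,y^{1-\beta'/\beta}\sum_i\ell_i^{\beta'} .$$

By Lemma 6, we can fix a constant $y$ so large that the expected number of indices $j$ with $W_j\le y$ is at least $cn\varepsilon\delta$.

By (3.12), a block $j_r\le j<j_{r+1}$ containing such an index has at most $3y$ members. Every block but the first supplies a retained point. Thus $EN^*(f_n^*)\ge cn\varepsilon\delta-1$. The last term is absorbed because $n\varepsilon\delta\ge n\varepsilon^2=1/h$ is large. $\blacksquare$

### 3.3. Final result

Consider all estimates $\varphi_n$, jointly measurable in $x$ and the sample, for which

$$\sup_{f\in\mathcal F}\ \sup_{0\le x\le1}E_f|\varphi_n(x)-f(x)|^q\le r^q.\tag{3.13}$$

Let $\mathcal N_n(r)$ be the supremum of $\inf_{f\in\mathcal F}E_fN(\varphi_n)$ over these estimates. Define $\mathcal N_n^*(r)$ in the same way from $N^*$.

**THEOREM 3.** *Let $1<q<\infty$, $m\in\{1,2,3\}$, $1\le p\le\infty$ and $s=m-1/p>0$. There are positive constants $c,C,c_1,C_1$, depending only on $q,m,p,M$, such that for $C_1n^{-s/(2s+1)}\le r\le c_1$,*

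$$c\,nr\le\mathcal N_n(r)\le C\,nr,$$

$$c\,n\,r^{(4q-2)/(3q-1)}\le\mathcal N_n^*(r)\le C\,n\,r^{(4q-2)/(3q-1)}.$$

*The left-hand bounds are achieved by $\hat f_n$ and $f_n^*$ respectively, with $1/h$ of order $nr^2$.*

PROOF. The uniform density belongs to $\mathcal F$, and (3.13) gives $E\|\varphi_n-f\|_q^q\le r^q$. Theorem 1(i), Minkowski's inequality and $1<\gamma<q$ give, for this density,

$$EN(\varphi_n)\le Cn(r+n^{-1/2}),\qquad EN^*(\varphi_n)\le Cn(r+n^{-1/2})^\gamma .$$

Since $r\ge n^{-1/2}$ when $C_1\ge1$, the right-hand bounds follow.

Take $C_0=1$. By Lemma 4 and Theorem 2, there is $C_2\ge1$ such that both $\hat f_n$ and $f_n^*$ have pointwise risk at most $(C_2\varepsilon)^q$ under (3.10). Choose $1/h=\lfloor nr^2/C_2^2\rfloor$. If $C_1=2C_2$ and $c_1$ is small, then (3.10) holds and $cr\le\varepsilon\le r/C_2$. Both estimates satisfy (3.13), and Lemma 6 and Theorem 2 give the left-hand bounds. $\blacksquare$

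Taking $q=2$ and $r=C_1n^{-s/(2s+1)}$ gives the last two lines of the table in Section 1.

## APPENDIX

**Proof of Lemma 1.** Put $Y_g=Y-g$. Almost surely $g$ and $\Pi$ have no common jump. All time integrals are over $[0,T]$. We use two facts.

First, let $H$ be predictable with $|H|\le1$. The variable $\exp\{\int H\,d\Pi-\int(e^H-1)\,dt\}$ has mean one, and $e^H-1\le H+H^2$. So with probability at least $1-e^{-x}$,

$$\int H\,d\Pi\le\int(H+H^2)\,dt+x.\tag{A.1}$$

Second, let $\psi$ be Lipschitz with values in $[0,V]$, and put $\nabla\psi(y)=\psi(y+1)-\psi(y)$. Between jumps $Y_g$ has slope $-1$, and each jump of $g$ changes $\psi(Y_g)$ by at most $V$. The chain rule gives

$$\Big|\int\nabla\psi(Y_g(t-))\,d\Pi-\int\psi'(Y_g(t))\,dt\Big|\le(\nu+1)V.\tag{A.2}$$

(a) Put $U=u+1$ and $V=v-1$, so that $1<U<V$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(y)=U^{-1}1\{|y|\le U\}-V^{-1}1\{|y|\le V\}.$$

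Then $0\le\psi\le V$ and $|\nabla\psi(y)|\le1\{|y|\le v\}$. Moreover,

$$\nabla\psi(y)-\psi'(y)=\int_0^1(1-z)\psi''(y+z)\,dz\ge\frac{1\{|y|\le u\}}{2U}-\frac{1\{|y|\le v\}}{2V}.$$

Apply (A.1) with $H=-(\theta/2V)\nabla\psi(Y_g(t-))$, and then (A.2). We obtain

$$\frac{O_g(u)}{2U}-\frac{O_g(v)}{2V}\le(\nu+1)V+\frac{\theta\,O_g(v)}{2V}+\frac{2Vx}\theta ,$$

which implies (a).

(b) Let $\zeta_1$ be the first time $t$ at which $|Y_g(t)|\le a$ or $t\ge T+1$. Let $\zeta_{r+1}$ be the first such time not before $\zeta_r+a^2$. If $K$ of these times are at most $T$, the disjoint intervals $[\zeta_r,\zeta_r+a^2)$, $r\le K$, cover the set in question.

Let $\xi_r$ be the indicator that $|Y(\zeta_r+t)-Y(\zeta_r)|\le2a$ for all $t\le a^2$. By the strong Markov property the $\xi_r$ are independent, and by Kolmogorov's inequality each has mean at least $\frac34$. Since $e^{1/2}(\frac14+\frac34e^{-1})<1$, the sequence $\exp\sum_{i\le r}(\frac12-\xi_i)$ is a supermartingale. The maximal inequality gives

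$$K\le2\sum_{r\le K}\xi_r+2x$$

with probability at least $1-e^{-x}$.

At most $\nu+1$ of the $K$ intervals contain a jump of $g$ or extend beyond $T$. Every other interval with $\xi_r=1$ contributes $a^2$ to $O_g(3a)$. This proves (b).

(c) Let $\psi(y)=\int_{-\infty}^y1\{|z+1|\le\delta\}\,dz$. Then $0\le\psi\le2\delta$ and $0\le\nabla\psi(y)\le2\delta\,1\{|y|\le3\}$. The number to be bounded is $\int1\{|Y_g(t-)+1|\le\delta\}\,d\Pi$. By (A.1) it is at most $2\int\psi'(Y_g)\,dt+x$. By (A.2) and a second use of (A.1),

$$\int\psi'(Y_g)\,dt\le2\delta\Big(\int1\{|Y_g(t-)|\le3\}\,d\Pi+\nu+1\Big)\le2\delta\,(2O_g(3)+R).$$

Finally, (a) with $u=3$, $v=6/\delta$ and $\theta=1$ gives $O_g(3)\le C\delta\,O_g(6/\delta)+CR/\delta$. Three exceptional events have been used, each of probability at most $e^{-x}$. $\blacksquare$

**Proof of Lemma 2.** Put $Q=B\varepsilon T/A$ and, for integer $j$,

$$I_j=\{i:4^{j-1}A^2<d_i\le4^jA^2\}.$$

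The gaps of length at most $u^2$ have total length at most $D(u)\le B\varepsilon Tu$, and there are none if $u<\frac12$. By (3.1), the sum of their $|\Delta_i|$ is at most $3B\varepsilon T(\varepsilon u)^\rho$. The number of gaps longer than $u^2$ is at most $D(u)/u^2$. Therefore

$$\sum_{i\in I_j}\frac{|\Delta_i|}b\le3\cdot2^{j\rho}Q,\qquad \#I_j\le2^{1-j}Q.\tag{A.3}$$

Let $\omega$ be uniform on $[0,1)$, and set

$$y_i=b\lfloor Y(t_i)/b+\omega\rfloor,\qquad l_i=(y_i-y_{i-1})/b.$$

Then $y_0=0$, $|y_i-Y(t_i)|\le b$, and the average of $|l_i|$ over $\omega$ is $|\Delta_i|/b$.

Let $e_i$ be the least nonnegative integer with $a^22^{-e_i}\le d_i$. Whenever $l_i\ne0$, give $g$ a jump of size $bl_i$ at the largest multiple of $a^22^{-e_i}$ not exceeding $t_i$. This point lies in $(t_{i-1},t_i]$. It has the form $a^2(\lfloor t_i/a^2\rfloor+\sigma)$ with $|\sigma|=e_i$. Thus $g$ is given by a code, $g(t_i)=y_i$ for all $i$, and $|g-G|\le b$ outside $\nu$ intervals of length at most $a^2$.

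Apart from the terms in $k_r$, the cost is $\sum_i c_i$, where

$$c_i=1\{l_i\ne0\}\big(3+2\log(1+|l_i|)+2e_i\big).$$

For $i\in I_j$ with $j\le0$ we have $e_i\le2+2|j|$, so $c_i\le(9+4|j|)|l_i|$. For $j\ge1$ we have $e_i=0$, so $c_i\le3+2\log4^j+2\cdot4^{-j}|l_i|$. By (A.3), the average of $\sum c_i$ is at most

$$CQ\sum_{j\le0}(1+|j|)2^{j\rho}+CQ\sum_{j\ge1}(1+j)2^{-j}\le CQ .$$

Fix $\omega$ with $\sum c_i\le CQ$. In particular $\nu\le CQ$.

Let $i_1<i_2<\cdots$ be the indices with $l_i\ne0$, and let $i_0=0$. Then $k_r=\lfloor t_{i_r}/a^2\rfloor-\lfloor t_{i_{r-1}}/a^2\rfloor$, so

$$1+k_r\le2(A/a)^2\big(1+(t_{i_r}-t_{i_{r-1}})/A^2\big).$$

By subadditivity of $\log(1+y)$,

$$\sum_r\log(1+k_r)\le\nu\log\frac{2A^2}{a^2}+\sum_i\log\Big(1+\frac{d_i}{A^2}\Big).$$

The last sum is at most $D(A)/A^2+\sum_{j\ge1}\#I_j\log(1+4^j)\le CQ$. $\blacksquare$

**Proof of Lemma 3.** The slopes $m_r=S'(y_r)$ satisfy the usual equations ([10], Chapter IV)

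$$\lambda_rm_{r-1}+2m_r+(1-\lambda_r)m_{r+1}=3\big(\lambda_rs_r+(1-\lambda_r)s_{r+1}\big),\qquad 0<r<L,$$

where $\lambda_r=(y_{r+1}-y_r)/(y_{r+1}-y_{r-1})$.

Let $\mu=\max_r(2/3)^{|r-i|}|m_r|$, and let $\sigma$ be the maximum in the statement. If $\mu$ is attained at an interior knot, the equation there gives $\mu\le\frac34\mu+\frac94\sigma$. If it is attained at an end, then $\mu\le\frac32\sigma$. Hence $\mu\le9\sigma$. On $[y_{i-1},y_i]$, Hermite's formula gives $|S'|\le|m_{i-1}|+|m_i|+\frac32|s_i|$. $\blacksquare$

**Proof of Lemma 4.** Let $P$ be the Taylor polynomial of $F$ of degree $m$ at the left end $x_0$ of $J$. By Hölder's inequality, $|f(y)-P'(y)|\le M|y-x_0|^s$.

Apply Lemma 3 to the cubic spline $\hat F_n-P$. Its divided difference on a bin $r$ places from $J$ is a centered bin count divided by $k$, plus a term bounded by $M((r+1)h)^s$. The count is binomial with mean at most $\Lambda k$, so its $q$th absolute central moment is at most $Ck^{q/2}$. The divided difference thus has $q$th absolute moment at most $C(r+1)^{sq}\varepsilon^q$.

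The rule defining the end slopes is exact for $P$. Hence each end slope of $\hat F_n-P$ is a fixed linear combination of the $m$ nearest divided differences. Bounding the $q$th power of the maximum in Lemma 3 by a sum, we get

$$E\sup_J|\hat f_n-P'|^q\le C\varepsilon^q\sum_{r\ge0}(2/3)^{qr}(r+1)^{sq}\le C\varepsilon^q .$$

Finally, $\sup_J|f-P'|\le Mh^s\le C\varepsilon$. $\blacksquare$

**Proof of Lemma 5.** We may assume that $u\le h/12$ and that $I=[x-u,x+u]$ meets the middle third of a bin $J$. Then $I\subset J$, and $J\setminus I$ consists of two intervals of length at least $h/6$. Note that $nu\ge1$.

If $f\le\frac18$ on $J$, Chebyshev's inequality shows that $J$ contains $k/4$ or more observations with probability at most $8/k\le8u/h$, and we are done. Otherwise $f\ge\frac1{16}$ on $J$, by equicontinuity.

Condition on all the bin counts and on the observations in $I$. This fixes $\hat F_n$ and the number $K'$ of observations in $J\setminus I$. With $H=n(F_n-\hat F_n)$, it also fixes

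$$V=\sup_{y\in I}|H(y)-H(x-u)|.$$

Up to a fixed shift, $H(x-u)$ is conditionally binomial with $K'$ trials and success probability bounded away from $0$ and $1$. A candidate in $I$ requires $|H(x-u)|\le1+V$. If $K'\ge k/8$, this has conditional probability at most $C(1+V)/\sqrt k$.

If $K'<k/8$, a candidate requires more than $k/8$ observations in $I$. By Markov's inequality this has probability at most $Cu/h$.

The standard maximal inequality for the empirical process on an interval of probability at most $2\Lambda u$, together with Lemma 4, gives

$$EV\le C\sqrt{nu}+Cnu\varepsilon\le C\sqrt{nu}.$$

The total probability is therefore at most $C\sqrt{nu/k}+Cu/h\le C\sqrt{u/h}$. $\blacksquare$

**Proof of Lemma 6.** Since $\max f\ge1$, equicontinuity provides at least $c/h$ bins on which $f\ge\frac12$. Let $J$ be one of them. By Lemma 4, for a suitable $C$ the event $\sup_J|\hat f_n-f|\le C\varepsilon$ has probability at least $\frac12$. This event is determined by the bin counts. Condition on counts for which it occurs.

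The number of observations in $J$ is $K=n\int_J\hat f_n$, and $k/4\le K\le2\Lambda k$. Let $\Phi$ and $\Psi$ be the distribution functions on $J$ with densities proportional to $f$ and $\hat f_n$. Then $\chi=\Phi\circ\Psi^{-1}$ maps $[0,1]$ onto itself, and

$$|\chi'-1|\le C/\sqrt K.$$

Let $x_1<\dots<x_K$ be the observations in $J$. The $U_i=\Phi(x_i)$ are uniform order statistics, and $n(F_n-\hat F_n)(x_i)=i-K\Psi(x_i)$.

For $2K/5\le i\le3K/5$, let $\mathcal A_i$ be the event $|i-K\Psi(x_i)|\le\delta$. When $k_0$ is large, $h\Psi'$ is uniformly close to $1$. So on $\mathcal A_i$ the point $x_i$ lies in the middle third of $J$ and is a candidate.

The event $\mathcal A_i$ says that $U_i$ belongs to a given interval, of length between $\delta/K$ and $4\delta/K$, lying within $C/\sqrt K$ of $i/K$. By Stirling's formula, the density of $U_i$ there is between $c\sqrt K$ and $C\sqrt K$.

Let $j>i$ be in the same range. Given $U_i=y\le\frac23$, the variable $(U_j-y)/(1-y)$ is the $(j-i)$th of $K-i$ uniform order statistics, and $j-i\le(K-i)/2$. The conditional density of $U_j$ is therefore at most $CK/\sqrt{j-i}$. Hence

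$$\frac{c\delta}{\sqrt K}\le P(\mathcal A_i)\le\frac{C\delta}{\sqrt K},\qquad P(\mathcal A_i\cap\mathcal A_j)\le\frac{C\delta^2}{\sqrt{K(j-i)}}.\tag{A.4}$$

Let $S_1$ be the number of the $\mathcal A_i$ that occur. Let $S_2$ be the number of ordered pairs $(i,j)$, with $i=j$ allowed, for which $\mathcal A_i$ and $\mathcal A_j$ occur and $|x_i-x_j|<\tau$. For such a pair, $|i-j|\le2\delta+2\Lambda n\tau\le C\delta^{-2}$. Thus (A.4) gives

$$ES_1\ge c\delta\sqrt K,\qquad ES_2\le C\delta\sqrt K.$$

Let $Z_J$ be the number of the points $z_1,\dots,z_Z$ in $J$. Every candidate in $J$ lies in $[z_i,z_i+\tau)$ for one of these points, so $S_1^2\le Z_JS_2$. By Schwarz's inequality,

$$EZ_J\ge(ES_1)^2/ES_2\ge c\delta\sqrt k.$$

Removing the conditioning and summing over the bins gives $EZ\ge c\delta\sqrt k/h=cn\varepsilon\delta$.

For the second assertion, use the same conditioning and the same range of $i$. We have $\hat F_n=F_n$ at $\Psi^{-1}(i/K)$ if exactly $i$ of the $K$ observations lie to the left of that point. That count is binomial with success probability $\chi(i/K)=i/K+O(K^{-1/2})$, so the event has probability at least $c/\sqrt K$. Different pairs $(J,i)$ correspond to different steps of $F_n$. Summing gives $EN(\hat f_n)\ge c\sqrt k/h=cn\varepsilon$. $\blacksquare$
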